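\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rei}[thm]{Example}

\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\ph{\varphi}
\def\ep{\varepsilon}
\def\bP{\overline{\Phi}}
\def\bx{\mathbin{\square}}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title[Sequential corrections and the variance of the total loss]{Sequential corrections of a prediction with Gaussian error and an inequality for the variance of the total loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A prediction is corrected once free of charge, and then repeatedly at deterministic convex costs while its error is revealed in independent Gaussian increments. The remaining error incurs a convex loss. The corrections are chosen only to minimize the expected total loss. Under mild growth conditions, we prove that every additional opportunity to correct either lowers the variance of the total loss or leaves the total loss unchanged. We also prove that the sequential corrections improve on the best single initial correction in third-order stochastic dominance, even after centering. Second-order dominance can fail. Both theorems remain true when any multiple of the error is added to the loss. In that form, and under regularity conditions, the first theorem holds for no other error distribution and for no other generalized central moment.
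\end{abstract}

\maketitle

\section{Introduction}\label{S1}
Acting on a prediction leads to a minimization problem of the following kind. Let $\hat{y}$ be a prediction of $y$, let $Z := \hat{y} - y$ be its error, and let $L$ be a loss function. One may build $L$ into the predictor (see, e.g., Refs.~\cite{CD} and \cite{KB}), or leave the predictor untouched and add the constant
\[
C := \arg\min_{c} \Ex[L(Z + c)].
\]
Yamaguchi, Yamaguchi, and Nishii~\cite{YYN} took the second way, for a generalized Gaussian error and the \emph{asymmetric linear loss}
\begin{equation}\label{lin}
L(z) = \begin{cases} k_{1} z, & z \geq 0, \\ -k_{2} z, & z < 0, \end{cases} \qquad k_{1}, k_{2} > 0.
\end{equation}
They found that $C$, which is chosen for the sake of the expected value alone, also satisfies $\Va[L(Z + C)] \leq \Va[L(Z)]$, where $\Va$ denotes the variance. Yamaguchi, Yamaguchi, and Hori~\cite{YYH} extended this inequality to symmetric unimodal densities.

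Both papers concern a single correction. Here the prediction is corrected again and again as information arrives. We work under the following assumptions:
\begin{enumerate}
\item[(I)] There is a filtration $\cF_{0} \subset \cdots \subset \cF_{n}$ with $\cF_{0}$ trivial, and $Z = X_{1} + \cdots + X_{n}$. Each $X_{j}$ is $\cF_{j}$-measurable, is independent of $\cF_{j-1}$, and has the law $\mathcal{N}(0, \sigma_{j}^{2})$ with $\sigma_{j} > 0$.
\item[(II)] The loss $L \colon \R \to [0, \infty)$ is convex, tends to $\infty$ at $\pm\infty$, and grows at most exponentially.
\item[(III)] The initial correction $c_{0}$ is free. A correction $c$ at date $j \geq 1$ costs $g_{j}(c)$, where $g_{j} \colon \R \to [0, \infty]$ is deterministic, convex, and lower semicontinuous, vanishes at $0$, and tends to $\infty$ at $\pm\infty$.
\end{enumerate}
We call a function as in (III) a \emph{market}, and $g = (g_{1}, \ldots, g_{n})$ a \emph{system of markets}. A market is \emph{closed} if it equals $\infty$ at every $c \neq 0$. A strategy consists of $\cF_{j}$-measurable corrections $c_{j}$, and its total loss is
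\begin{equation}\label{total}
g_{1}(c_{1}) + \cdots + g_{n}(c_{n}) + L(Z + c_{0} + c_{1} + \cdots + c_{n}).
\end{equation}
Let $T_{g}$ be the total loss of a strategy that minimizes the expected value of \eqref{total}. It exists and is almost surely unique (Lemma~\ref{lem:opt}). If all markets are closed, then $T_{g} = L(Z + C)$.

There are two reasons to study $T_{g}$.
(1) The papers \cite{YYN} and \cite{YYH} are motivated by the purchase of electricity in a day-ahead market followed by an intra-day market. In simulations of such purchases, Yamaguchi, Hori, and Ideguchi~\cite{YHI} observed that minimizing the expected cost tends to give a small variance. The known inequalities leave out the second market.
(2) With linear costs, problems of this type are standard in inventory theory and in the dispatch of electric power (see, e.g., Refs.~\cite{HJ}, \cite{RBVW}, and \cite{WAK}). In particular, Wang, Atasu, and Kurtulu\c{s}~\cite{WAK} compare the expected profit and the risk exposure of several orders with those of a single order. A new market clearly cannot raise the minimal expected loss. Its effect on risk is not clear, because the buyer changes all earlier decisions and may give up a safety margin in reliance on the new market. We know of no earlier general inequality for this effect.

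If a market $h_{j}$ is offered alongside $g_{j}$, then a correction $c$ costs
\[
(g_{j} \bx h_{j})(c) := \min_{d} \{ g_{j}(d) + h_{j}(c - d) \}.
\]
Let $g \bx h$ be the resulting system. We state the results for $T_{g} + rZ$ with $r \in \R$, because the buyer's bill has this form up to a constant (Example~\ref{ex:el}). The first main result is the following.

\begin{thm}\label{thm:var}
Assume {\rm (I)--(III)}. For all systems $g$, $h$ and all $r \in \R$,
\[
\Va[T_{g \bx h} + rZ] \leq \Va[T_{g} + rZ],
\]
with equality only when $T_{g \bx h} = T_{g}$ almost surely. In particular, $\Va[T_{g}] \leq \Va[L(Z + C)]$.
\end{thm}

Thus opening a market, narrowing a bid--ask spread, or raising a capacity never increases the variance. The number of dates is arbitrary, and so is the asymmetry of the loss and of the costs.

For square integrable $R$ and $R'$, write $R \leq_{3} R'$ if
\[
\Ex[(R - \Ex R - K)_{+}^{2}] \leq \Ex[(R' - \Ex R' - K)_{+}^{2}] \quad \text{for all } K \in \R.
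\]
This is equivalent to $\Ex[\ph(R - \Ex R)] \leq \Ex[\ph(R' - \Ex R')]$ for every convex $\ph$ with a convex derivative (see Section~\ref{S2}). It is the third-order stochastic dominance of Whitmore~\cite{Wh}, applied to centered losses. The second main result strengthens the comparison with a single correction.

\begin{thm}\label{thm:third}
Assume {\rm (I)--(III)}. For every system $g$ and every $r \in \R$,
\[
T_{g} + rZ \leq_{3} L(Z + C) + rZ.
\]
\end{thm}

\begin{cor}\label{cor}
Assume {\rm (I)--(III)}, and let $\ph$ be nondecreasing and convex with a convex derivative. Then $\Ex[\ph(T_{g} + rZ)] \leq \Ex[\ph(L(Z + C) + rZ)]$ for all $r$. If $L$ is the loss \eqref{lin}, then moreover
\[
T_{g} \leq_{3} L(Z + C) \leq_{3} L(Z), \qquad \Ex[\ph(T_{g})] \leq \Ex[\ph(L(Z + C))] \leq \Ex[\ph(L(Z))].
\]
\end{cor}

In economic terms, every risk-averse and prudent buyer weakly prefers the risk-neutral sequential strategy to the risk-neutral single correction. The next theorem shows that the Gaussian law, the variance in Theorem~\ref{thm:var}, and the exponent $2$ in Theorem~\ref{thm:third} are all essential.

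\begin{thm}\label{thm:sharp}
In the following statements, $L$ denotes a loss of the form \eqref{lin}.
\begin{enumerate}
\item In {\rm (I)}, replace normality by the assumption that $X_{j}$ has mean zero and variance $\sigma_{j}^{2} \in (0, \infty)$ and that $Z$ has a positive density on $\R$. Let $g_{n}(c) = \delta |c|$, and let the other markets be closed. If $\Va[T_{g} + rZ] \leq \Va[L(Z + C) + rZ]$ for all $L$, all $r$, and all $0 < \delta < \min(k_{1}, k_{2})$, then every $X_{j}$ is Gaussian.
\item Assume {\rm (I)} with $n = 2$ and $\sigma_{1} = \sigma_{2} = 1$. Let $\ph \in C^{2}(\R)$, with $\ph''$ of polynomial growth. If
\[
\Ex[\ph(T_{g \bx h} - \Ex T_{g \bx h} + rZ)] \leq \Ex[\ph(T_{g} - \Ex T_{g} + rZ)]
\]
for all $L$, $g$, $h$, and $r$, then $\ph$ is a polynomial of degree at most $2$.
\item Assume {\rm (I)} with $n = 2$ and $\sigma_{1} = \sigma_{2} = 1$. Let $k_{1} \neq k_{2}$, $1 \leq \beta < 2$, and $K > 0$. There is $\lambda > 0$ such that, for $g_{1}(c) = \lambda |c|$ and $g_{2}$ closed,
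\[
\Ex[(T_{g} - K)_{+}^{\beta}] > \Ex[(L(Z + C) - K)_{+}^{\beta}].
\]
\end{enumerate}
\end{thm}

By (3) with $\beta = 1$, an intra-day market can raise the conditional value-at-risk at some level, although it lowers the expected value and the variance. Note that our benchmarks are a smaller system of markets, a single correction, and no correction. We make no claim about random prices, or about the rule of following every updated prediction, which is the benchmark in the simulations of \cite{YHI}.

The idea of the proofs is to compare two systems at states with the same \emph{marginal} loss. For Theorem~\ref{thm:var}, we show that a new market makes the value function flatter, and that this relation survives both Gaussian averaging and all earlier markets (Lemma~\ref{lem:flat}). For Theorem~\ref{thm:third}, we prove two differential inequalities for the problem with a single correction (Lemma~\ref{lem:H}), which yield a supermartingale for every system. Several tools are classical. The sign-change arguments are those of Karlin~\cite{Ka} and Karlin and Novikoff~\cite{KN}. Preservation of convexity and comparison of martingales through their volatilities are known from Refs.~\cite{EJS}, \cite{Ha}, and \cite{Ho}; see also Ref.~\cite{BW} for posterior updates. We use Ehrhard's inequality~\cite{Eh} for the distribution of a convex function, as Paouris and Valettas~\cite{PV} do.

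The paper is arranged in this way. Section~\ref{S2} fixes the notation. Section~\ref{S3} describes the optimal strategy and the first two moments of $T_{g}$. Sections~\ref{S4}, \ref{S5}, and \ref{S6} prove Theorems~\ref{thm:var}, \ref{thm:third}, and \ref{thm:sharp}. Section~\ref{S7} proves the inequalities for convex functions on which Sections~\ref{S4} and \ref{S5} rely. Section~\ref{S8} contains the calculations for Section~\ref{S3}.

\section{Problem statement}\label{S2}
We minimize the expected value of \eqref{total} under (I)--(III), and ask how the law of $T_{g}$ depends on $g$. The model contains the following case.

\begin{rei}\label{ex:el}
Let $n = 2$. A buyer with demand $y$ purchases $\hat{y} + c_{0}$ at the day-ahead price $\pi_{0} > 0$. After observing $X_{1}$, the buyer purchases $c_{1} \geq 0$ at the intra-day price $\pi_{1} > \pi_{0}$. A shortage is charged at the price $\pi_{2} > \pi_{1}$, and a surplus is worthless. Take the loss \eqref{lin} with $k_{1} = \pi_{0}$ and $k_{2} = \pi_{2} - \pi_{0}$. Let $g_{1}(c) = (\pi_{1} - \pi_{0}) c$ for $c \geq 0$, let $g_{1}(c) = \infty$ for $c < 0$, and let $g_{2}$ be closed. Then the bill of the optimal strategy is $\pi_{0} \hat{y} + T_{g} - \pi_{0} Z$, where $\hat{y}$ is known at the start.
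\end{rei}

Throughout, $\xi$ is a standard normal variable, $\Phi$ is its distribution function, $\bP := 1 - \Phi$, and $f_{t}$ is the density of $\mathcal{N}(0, t)$. We put $\sigma^{2} := \sigma_{1}^{2} + \cdots + \sigma_{n}^{2}$. A function $F$ has \emph{exponential growth} if $|F(x)| \leq \Lambda e^{\Lambda |x|}$ for some $\Lambda$. For convex $F$, the symbol $F'$ denotes the right derivative, and
\[
J(F) := (\inf F', \sup F').
\]
If a convex $F$ has exponential growth, then so does $F'$. Let $\cC$ be the class of functions satisfying (II). For $t \geq 0$ and a single market $h$, define
\[
P_{t} F(x) := \Ex[F(x + \sqrt{t}\, \xi)], \qquad Q_{h} F(x) := \min_{c} \{ h(c) + F(x + c) \}.
\]

We also verify the second description of $\leq_{3}$. Suppose that $R \leq_{3} R'$. Letting $K \to -\infty$ gives $\Va[R] \leq \Va[R']$. If $\ph$ and $\ph'$ are convex, then $\ph''(x) = \alpha + \mu((-\infty, x])$ for some $\alpha \geq 0$ and some measure $\mu$. Hence
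\[
\ph(x) = \ph(0) + \ph'(0) x + \frac{\alpha x^{2}}{2} + \frac{1}{2} \int \left\{ (x - K)_{+}^{2} - (-K)_{+}^{2} - 2 (-K)_{+} x \right\} \mu(dK).
\]
The integrand is nonnegative, so Tonelli's theorem gives $\Ex[\ph(R - \Ex R)] \leq \Ex[\ph(R' - \Ex R')]$, the value $\infty$ being allowed. The converse is immediate.

\section{Expected value and variance of the total loss}\label{S3}
This section records the solution by dynamic programming. Its lemmas are proved in Section~\ref{S8}.

\subsection{Strategy minimizing the expected value}
The two operators have the following properties.

\begin{lem}\label{lem:op}
Let $t > 0$, and let $h$ and $h^{*}$ be markets.
\begin{enumerate}
\item If $F$ is convex, not affine, and of exponential growth, then $P_{t} F$ is smooth, $(P_{t} F)'' > 0$, and $(P_{t} F)' = P_{t} F'$ maps $\R$ onto $J(F)$.
\item The operators $P_{t}$ and $Q_{h}$ map $\cC$ into $\cC$, and $Q_{h \bx h^{*}} = Q_{h^{*}} Q_{h}$.
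\item If $F \in \cC$ is smooth and $F'' > 0$, then the minimum in $Q_{h} F(x)$ is attained at a unique $c(x)$. The map $S(x) := x + c(x)$ is nondecreasing and $1$-Lipschitz, and $(Q_{h} F)' = F' \circ S$.
\end{enumerate}
\end{lem}

Define the value functions after and before the $j$th correction by
\[
A_{n} := L, \qquad B_{j} := Q_{g_{j}} A_{j}, \qquad A_{j-1} := P_{\sigma_{j}^{2}} B_{j} \qquad (j = n, \ldots, 1).
\]
For $1 \leq j < n$, let $S_{j}$ be the map of Lemma~\ref{lem:op}~(3) for $g_{j}$ and $A_{j}$, so that
\begin{equation}\label{env}
B_{j}' = A_{j}' \circ S_{j}.
\end{equation}
The state of a strategy at date $j$ is $x_{j} := c_{0} + \sum_{i=1}^{j} (X_{i} + c_{i})$.

\begin{lem}\label{lem:opt}
An optimal strategy exists. For every optimal strategy, $A_{0}'(x_{0}) = 0$ and, almost surely, $x_{j} = S_{j}(x_{j-1} + X_{j})$ for $1 \leq j < n$ and
\begin{equation}\label{T}
T_{g} = A_{0}(x_{0}) + \sum_{i=1}^{n} \left\{ B_{i}(x_{i-1} + X_{i}) - A_{i-1}(x_{i-1}) \right\}.
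\end{equation}
The right-hand side is a continuous function of $(X_{1}, \ldots, X_{n})$ of exponential growth, and its minimum is $\min L$. Moreover, $\Ex[T_{g}] = A_{0}(x_{0})$ and $\Cov(T_{g}, Z) = 0$.
\end{lem}

\subsection{Variance of the total loss}
We index the states by their marginal loss. For $0 \leq j < n$ and $p \in J_{j} := J(A_{j})$, start the recursion of Lemma~\ref{lem:opt} at the point $x_{j}$ with $A_{j}'(x_{j}) = p$, and put
\[
R_{j}(p) := \sum_{i=j+1}^{n} \left\{ B_{i}(x_{i-1} + X_{i}) - A_{i-1}(x_{i-1}) \right\}, \qquad v_{j}(p) := \Va[R_{j}(p)].
\]
Put $R_{n} := 0$ and $v_{n} := 0$ on $J_{n} := \R$. Then $T_{g} - \Ex T_{g} = R_{0}(0)$.

\begin{lem}\label{lem:rec}
Let $1 \leq j \leq n$, $p = A_{j-1}'(x)$, and $u := B_{j}(x + \cdot)$. Then $\Ex[u'(X_{j})] = p$, the function $v_{j} \circ u'$ has exponential growth, and
\begin{align}
R_{j-1}(p) &= u(X_{j}) - \Ex[u(X_{j})] + R_{j}(u'(X_{j})), \label{recR} \\
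v_{j-1}(p) &= \Va[u(X_{j})] + \Ex[v_{j}(u'(X_{j}))]. \label{recv}
\end{align}
\end{lem}

\begin{rei}
Let $L(z) = z^{2}/2$ and $g_{j}(c) = c^{2}/(2\lambda_{j})$. Adding a market of the same type increases $\lambda_{j}$. We have $B_{j}'' = \alpha_{j} := (1 + \lambda_{j} + \cdots + \lambda_{n})^{-1}$, and hence
\[
\Ex[T_{g}] = \frac{1}{2} \sum_{j=1}^{n} \alpha_{j} \sigma_{j}^{2}, \qquad
\Va[T_{g}] = \sum_{j=1}^{n} \alpha_{j}^{2} \sigma_{j}^{2} \left( \frac{\sigma_{j}^{2}}{2} + \sigma_{j+1}^{2} + \cdots + \sigma_{n}^{2} \right).
\]
Both decrease in every $\lambda_{j}$.
\end{rei}

\section{An inequality for the variance of the total loss}\label{S4}
The aim of this section is the following.

\begin{thm}[Section~\ref{S1}, Theorem~\ref{thm:var}]\label{thm:var2}
Under {\rm (I)--(III)}, we have $\Va[T_{g \bx h} + rZ] \leq \Va[T_{g} + rZ]$, with equality only when $T_{g \bx h} = T_{g}$ almost surely.
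\end{thm}

Three lemmas are needed; their proofs are in Section~\ref{S7.1}. Call $\Delta$ a \emph{valley} if it is a difference of two convex functions of exponential growth, and there is $z_{0} \in [-\infty, \infty]$ such that $\Delta' \leq 0$ almost everywhere on $(-\infty, z_{0})$ and $\Delta' \geq 0$ almost everywhere on $(z_{0}, \infty)$.

\begin{lem}\label{lem:valley}
Let $X \sim \mathcal{N}(0, t)$ with $t > 0$, and let $\Delta$ be a valley with $\Ex[\Delta'(X)] = 0$. Then $z_{0}$ can be taken finite, and the following hold.
\begin{enumerate}
\item The function $P_{t} \Delta$ attains its minimum over $\R$ at $0$.
\item $\Cov(F(X), \Delta(X)) \geq 0$ for every convex $F$ of exponential growth.
\end{enumerate}
\end{lem}

For $F, G \in \cC$, we say that $F$ is \emph{flatter} than $G$, and write $F \preceq G$, if for every $x$ there is $c$ such that $G(\cdot + c) - F$ attains its minimum over $\R$ at $x$. In other words, a translate of the graph of $G$ touches the graph of $F$ from above at any prescribed point.

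\begin{lem}\label{lem:flat}
The relation $\preceq$ is reflexive and transitive, and $Q_{h} G \preceq G$ for every market $h$. If $F \preceq G$, then the following hold.
\begin{enumerate}
\item $Q_{h} F \preceq Q_{h} G$ for every market $h$.
\item $J(F) \subset J(G)$, and $G(x' + \cdot) - F(x + \cdot)$ is a valley for all $x, x' \in \R$.
\item $P_{t} F \preceq P_{t} G$ for every $t > 0$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:cvx}
For every system and every $j$, the function $v_{j}$ is convex on $J_{j}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:var2}]
Both total losses are uncorrelated with $Z$, so we may take $r = 0$. A tilde marks the objects that belong to $g \bx h$. We have $\tilde{A}_{n} = A_{n}$. If $\tilde{A}_{j} \preceq A_{j}$, then Lemma~\ref{lem:flat} gives
\[
\tilde{B}_{j} = Q_{h_{j}} Q_{g_{j}} \tilde{A}_{j} \preceq Q_{g_{j}} \tilde{A}_{j} \preceq B_{j}, \qquad \tilde{A}_{j-1} \preceq A_{j-1}.
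\]
These relations therefore hold for all $j$, and $\tilde{J}_{j} \subset J_{j}$. We show by backward induction that, for $p \in \tilde{J}_{j}$,
\begin{equation}\label{ind}
\tilde{v}_{j}(p) \leq v_{j}(p), \quad \text{with equality only if } \tilde{R}_{j}(p) = R_{j}(p) \text{ almost surely}.
\end{equation}
This is trivial for $j = n$. Assume it for $j$, and let $p \in \tilde{J}_{j-1}$. Let $u$ and $\tilde{u}$ be the functions of Lemma~\ref{lem:rec} for the two systems and this same $p$. Then $\Delta := u - \tilde{u}$ is a valley with $\Ex[\Delta'(X_{j})] = 0$. By Lemma~\ref{lem:valley}~(2),
\begin{equation}\label{step1}
\Va[u(X_{j})] - \Va[\tilde{u}(X_{j})] = 2 \Cov(\tilde{u}(X_{j}), \Delta(X_{j})) + \Va[\Delta(X_{j})] \geq \Va[\Delta(X_{j})].
\end{equation}
By Lemma~\ref{lem:cvx}, the function $v_{j}' \circ \tilde{u}'$ is nondecreasing, and for almost every $z$,
\[
v_{j}(u'(z)) - v_{j}(\tilde{u}'(z)) \geq v_{j}'(\tilde{u}'(z)) \Delta'(z) \geq v_{j}'(\tilde{u}'(z_{0})) \Delta'(z).
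\]
Taking expected values and using the induction hypothesis, we get
\begin{equation}\label{step2}
\Ex[v_{j}(u'(X_{j}))] \geq \Ex[v_{j}(\tilde{u}'(X_{j}))] \geq \Ex[\tilde{v}_{j}(\tilde{u}'(X_{j}))].
\end{equation}
Now \eqref{recv}, \eqref{step1}, and \eqref{step2} give $\tilde{v}_{j-1}(p) \leq v_{j-1}(p)$.

If equality holds, then $\Delta$ is constant by \eqref{step1}, so $u' = \tilde{u}'$. By \eqref{step2}, we then have $\tilde{v}_{j}(u'(X_{j})) = v_{j}(u'(X_{j}))$ almost surely. Since $X_{j}$ is independent of $X_{j+1}, \ldots, X_{n}$, the induction hypothesis and \eqref{recR} give $\tilde{R}_{j-1}(p) = R_{j-1}(p)$ almost surely. This proves \eqref{ind}.

The case $j = 0$, $p = 0$ is the desired inequality. In the case of equality, $T_{g} - T_{g \bx h}$ is almost surely constant. Both total losses are continuous functions of a Gaussian vector with full support, and both have minimum $\min L$. Hence the constant is $0$.
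\end{proof}

Applying the theorem to the closed system gives the last assertion of Theorem~\ref{thm:var}. The free initial correction, which is the one studied in \cite{YYN}, cannot be dispensed with.

\begin{rei}
Let $n = 1$ and $\sigma = 1$, take the loss \eqref{lin}, and force $c_{0} = 0$. A market for buying at a unit cost $k < k_{2}$ replaces $k_{2}$ by $k$. The variance becomes $(k_{1}^{2} + k^{2})/2 - (k_{1} + k)^{2}/(2\pi)$, which is strictly decreasing in $k$ for $k < k_{1}/(\pi - 1)$. So if $k_{2} < k_{1}/(\pi - 1)$, the market increases the variance.
\end{rei}

\section{A third-order inequality for the total loss}\label{S5}
We turn to the comparison with a single correction.

\begin{thm}[Section~\ref{S1}, Theorem~\ref{thm:third}]\label{thm:third2}
Under {\rm (I)--(III)}, we have $T_{g} + rZ \leq_{3} L(Z + C) + rZ$.
\end{thm}

Let $\ph$ be the convolution of $(\cdot - K)_{+}^{2}$ with a smooth probability density of compact support. Then $\ph, \ph'', \ph''' \geq 0$, and the derivatives of $\ph$ of order at least $2$ are bounded. It is enough to compare the expected values of such functions of the centered losses.

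Put $\ell(x) := L(x) + rx$ and $w(\tau, x) := P_{\tau} \ell(x)$ for $\tau > 0$. For $p \in J(\ell)$, let $x = x(\tau, p)$ be the solution of $w_{x}(\tau, x) = p$, and define
\begin{gather*}
\kappa(\tau, p) := w_{xx}(\tau, x) > 0, \qquad M_{\tau, p}(z) := \ell(x + \sqrt{\tau}\, z) - w(\tau, x), \\
H(\tau, m, p) := \Ex[\ph(m + M_{\tau, p}(\xi))].
\end{gather*}
Thus $M_{\tau, p}(\xi)$ is the centered loss when the remaining variance is $\tau$, the marginal loss is $p$, and no further correction is made. Jensen's inequality gives $H(\tau, m, p) \geq \ph(m) \geq 0$. The key is the next lemma, which is proved in Section~\ref{S7.2}.

\begin{lem}\label{lem:H}
The function $H$ is smooth on $(0, \infty) \times \R \times J(\ell)$, and
\begin{align}
&2 H_{\tau} = p^{2} H_{mm} + 2 p \kappa H_{mp} + \kappa^{2} H_{pp}, \label{pde} \\
&p H_{mp} + \kappa H_{pp} \geq 0, \label{H1} \\
&2 p H_{mp} + \kappa H_{pp} \geq 0. \label{H2}
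\end{align}
Moreover, for fixed $\tau > 0$ and $b \in \R$,
\begin{equation}\label{rho}
H_{p}\bigl(\tau, b + w(\tau, x), w_{x}(\tau, x)\bigr) = \frac{\Cov\bigl(\ph'(b + \ell(x + \sqrt{\tau}\, \xi)),\, \ell'(x + \sqrt{\tau}\, \xi)\bigr)}{w_{xx}(\tau, x)},
\end{equation}
and this quantity is nondecreasing in $x$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:third2}]
Since $T_{g}$ is a function of the $X_{j}$, we may assume that $X_{j} = W_{t_{j}} - W_{t_{j-1}}$, where $W$ is a Brownian motion and $t_{j} := \sigma_{1}^{2} + \cdots + \sigma_{j}^{2}$. Let $x_{j}$ be the optimal states. For $t_{j-1} \leq t < t_{j}$, put
\begin{gather*}
F_{t} := P_{t_{j} - t} B_{j}, \qquad \zeta_{t} := x_{j-1} + W_{t} - W_{t_{j-1}}, \qquad Y_{t} := F_{t}'(\zeta_{t}) + r, \qquad \alpha_{t} := F_{t}''(\zeta_{t}), \\
m_{t} := \sum_{i < j} \left\{ B_{i}(x_{i-1} + X_{i}) - A_{i-1}(x_{i-1}) \right\} + F_{t}(\zeta_{t}) - A_{j-1}(x_{j-1}) + r W_{t}.
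\end{gather*}
Then $m_{0} = 0$ and $Y_{0} = r$. The process $m$ is continuous, and $m_{t} \to T_{g} - \Ex T_{g} + rZ$ as $t \uparrow \sigma^{2}$. By \eqref{env}, the process $Y$ is also continuous on $[0, \sigma^{2})$: an optimal correction changes the state but not the marginal loss.

Repeated use of Lemma~\ref{lem:flat} gives $F_{t} \preceq P_{\sigma^{2} - t} L$. Hence, for some $c$, the smooth function $P_{\sigma^{2} - t} L(\cdot + c) - F_{t}$ has a minimum at $\zeta_{t}$. Its first derivative vanishes there and its second derivative is nonnegative. Therefore
\begin{equation}\label{vol}
Y_{t} \in J(\ell), \qquad 0 \leq \alpha_{t} \leq \kappa(\sigma^{2} - t, Y_{t}).
\end{equation}
It\^{o}'s formula on each interval gives $dm_{t} = Y_{t}\, dW_{t}$ and $dY_{t} = \alpha_{t}\, dW_{t}$. These equations hold on all of $[0, \sigma^{2})$, because $m$ and $Y$ are continuous and $\alpha$ is locally bounded by \eqref{vol}.

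By \eqref{pde}, the drift of $H(\sigma^{2} - t, m_{t}, Y_{t})$ is
\[
-H_{\tau} + \frac{1}{2} \left( p^{2} H_{mm} + 2 p \alpha H_{mp} + \alpha^{2} H_{pp} \right)
= -\frac{\kappa - \alpha}{2} \left\{ 2 p H_{mp} + (\kappa + \alpha) H_{pp} \right\},
\]
where $p = Y_{t}$ and $\alpha = \alpha_{t}$. The expression in braces equals
\[
\left( 1 - \frac{\alpha}{\kappa} \right) (2 p H_{mp} + \kappa H_{pp}) + \frac{2 \alpha}{\kappa} (p H_{mp} + \kappa H_{pp}),
\]
which is nonnegative by \eqref{H1}, \eqref{H2}, and \eqref{vol}. So $H(\sigma^{2} - t, m_{t}, Y_{t})$ is a nonnegative local supermartingale, and hence a supermartingale. Since $x(\sigma^{2}, r) = C$, we obtain
\[
\Ex[\ph(m_{t})] \leq H(\sigma^{2}, 0, r) = \Ex\bigl[\ph\bigl(L(Z + C) - \Ex[L(Z + C)] + rZ\bigr)\bigr].
\]
Let $t \uparrow \sigma^{2}$ and apply Fatou's lemma.
\end{proof}

For Corollary~\ref{cor} we need one fact about the asymmetric linear loss.

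\begin{lem}\label{lem:sign}
Assume {\rm (I)}, and let $L$ be the loss \eqref{lin} with $k_{1} > k_{2}$. If $\psi$ is nondecreasing and of polynomial growth, then $\Ex[\psi(L(Z + C)) L'(Z + C)] \geq 0$. The inequality is strict unless $\psi$ is constant on $(0, \infty)$.
\end{lem}

\begin{proof}
The expected value equals $\int_{0}^{\infty} \psi(s) \eta(s)\, ds$, where
\[
\eta(s) := f_{\sigma^{2}}(s/k_{1} - C) - f_{\sigma^{2}}(s/k_{2} + C).
\]
The optimality of $C$ gives $\int_{0}^{\infty} \eta(s)\, ds = 0$ and $C < 0$. The function $\eta$ is negative on $(0, s_{0})$ and positive on $(s_{0}, \infty)$, where $s_{0} := 2|C|/(1/k_{2} - 1/k_{1})$. It remains to replace $\psi$ by $\psi - \psi(s_{0})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $R \leq_{3} R'$ and $\Ex R \leq \Ex R'$, then for $\ph$ as in the corollary,
\[
\Ex[\ph(R)] \leq \Ex[\ph(R - \Ex R + \Ex R')] \leq \Ex[\ph(R')].
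\]
Since $\Ex[T_{g}] \leq \Ex[L(Z + C)] \leq \Ex[L(Z)]$, it only remains to show that $L(Z + C) \leq_{3} L(Z)$ for the loss \eqref{lin}. If $k_{1} = k_{2}$, then $C = 0$. By reflection, we may therefore assume $k_{1} > k_{2}$. Take the function $H$ above with $r = 0$. By Lemma~\ref{lem:sign}, the quantity \eqref{rho} with $\tau = \sigma^{2}$ is nonnegative at $x = C$ for every $b$. By monotonicity, it is nonnegative for all $x \geq C$ and all $b$. Thus $H(\sigma^{2}, 0, p)$ is nondecreasing for $p \geq 0$. The values $p = 0$ and $p = (k_{1} - k_{2})/2$ correspond to $L(Z + C)$ and $L(Z)$.
\end{proof}

\section{Sharpness of the inequalities}\label{S6}
This section proves the three parts of Theorem~\ref{thm:sharp}. The loss is always of the form \eqref{lin}.

\subsection{The Gaussian distribution}
\begin{proof}[Proof of Theorem~\ref{thm:sharp} (1)]
We have $Q_{g_{n}} L(x) = \delta |x|$, so $T_{g} = \delta |Z - q_{0}|$, where $q_{0}$ is the median of $Z$. The difference of the two variances is affine in $r$ and does not change sign. Hence $\Cov(T_{g}, Z) = \Cov(L(Z + C), Z)$. Letting $\delta \to 0$ gives $\Cov(L(Z + C), Z) = 0$.

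For $q \in \R$, take $k_{2} = \Pr(Z > q)$ and $k_{1} = 1 - k_{2}$. Then $C = -q$ and $L(z) = z_{+} - k_{2} z$, so
\[
\Ex[Z (Z - q)_{+}] = \sigma^{2} \Pr(Z > q) \quad \text{for all } q \in \R.
\]
Differentiation shows that $Z$ has the continuous density $f(q) = \sigma^{-2} \Ex[Z \mathbf{1}_{\{Z > q\}}]$. A second differentiation gives $\sigma^{2} f'(q) = -q f(q)$. Thus $Z$ is Gaussian. By Cram\'{e}r's theorem~\cite{Cr}, independent summands of a Gaussian variable are Gaussian.
\end{proof}

This proof varies $r$. The variance inequality can also fail at $r = 0$, within the family considered in \cite{YYN}.

\begin{rei}
Let $n = 2$ and $L(z) = |z|$. Let $X_{2}$ have the generalized Gaussian density $f(z) = \exp(-|z|^{1/a})/(2a\Gamma(a))$ with $a > 1$, and let $X_{1}$ be $\ep$ times an independent copy. Then $C = 0$. We have
\[
\Ex|x + X_{2}| - \Ex|X_{2}| = 2 \int_{0}^{|x|} (|x| - z) f(z)\, dz,
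\]
which is at most $f(0) x^{2}$ and is asymptotic to it as $x \to 0$. Therefore
\[
\Va[|Z|] = \Va[|X_{2}|] + \ep^{2} \Va[X_{2}] \left( 1 - 2 f(0) \Ex|X_{2}| \right) + o(\ep^{2}).
\]
The number $2 f(0) \Ex|X_{2}| = \Gamma(2a + 1)/(2\Gamma(a + 1)^{2})$ is strictly increasing in $a$ and equals $1$ at $a = 1$. So $\Va[|Z|] < \Va[|X_{2}|]$ for a small fixed $\ep$. Let $g_{1}(c) = \delta |c|$ with $\delta < 1$, and let $g_{2}$ be closed. The optimal strategy has $c_{0} = 0$ and moves $X_{1}$ to the nearest point of $[-d, d]$, where $\Pr(|X_{2}| \leq d) = \delta$. Hence $T_{g} \to |X_{2}|$ in mean square as $\delta \to 0$, and $\Va[T_{g}] > \Va[L(Z + C)]$ for small $\delta$.
\end{rei}

\subsection{The variance}
We use the following elementary fact here and in the next subsection. As $q \to \infty$, the conditional law of $q(\xi - q)$ given $\xi > q$ converges to the standard exponential law, and all of its moments stay bounded. Indeed, its density is proportional to $\exp(-s - s^{2}/(2q^{2}))$ on $s > 0$.

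\begin{proof}[Proof of Theorem~\ref{thm:sharp} (2)]
Let the second market be closed, so that $A_{1} = P_{1} L$. Let $x_{*}$ be the minimizer of $A_{1}$, and put $G(z) := A_{1}(x_{*} + z) - A_{1}(x_{*})$. For the first market take
\[
g^{\lambda}(c) := \lambda G(-c/\lambda), \qquad \lambda > 0,
\]
and put $\ep := 1/(1 + \lambda)$. Jensen's inequality shows that $g^{\lambda} \bx g^{\lambda'} = g^{\lambda + \lambda'}$. It also shows that the optimal correction moves the state $x_{*} + z$ to $x_{*} + \ep z$, at the cost $\lambda G(\ep z)$. So $x_{1} = x + \ep X_{1}$ for a constant $x$. The condition $A_{0}'(x_{0}) = 0$ reads $(P_{1 + \ep^{2}} L)'(x) = 0$, and the homogeneity of $L$ gives $x = x_{*} \sqrt{1 + \ep^{2}}$. The total loss is therefore
\[
T^{\ep} = \frac{1 - \ep}{\ep} G(z_{\ep}) + L(x_{*} + z_{\ep} + X_{2}), \qquad z_{\ep} := x_{*} \left( \sqrt{1 + \ep^{2}} - 1 \right) + \ep X_{1}.
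\]
Put $T^{0} := L(x_{*} + X_{2})$ and $M := T^{0} - \Ex T^{0}$. As $\ep \to 0$, almost surely
\[
\frac{T^{\ep} - T^{0}}{\ep} \to \frac{G''(0)}{2} X_{1}^{2} + X_{1} L'(x_{*} + X_{2}).
\]
The quotient is bounded by a constant times $1 + X_{1}^{2}$, since $G''$ and $L'$ are bounded.

By hypothesis, $\Ex[\ph(T^{\ep} - \Ex T^{\ep} + rZ)]$ is nondecreasing in $\ep$. Its right derivative at $0$,
\[
D(r) := \Ex\left[ \ph'(M + rZ) \left\{ \frac{G''(0)}{2} (X_{1}^{2} - 1) + X_{1} L'(x_{*} + X_{2}) \right\} \right],
\]
is thus nonnegative for all $r$. Since $M$ depends only on $X_{2}$, we have $D(0) = 0$. Hence $D'(0) = 0$. Integrating out $X_{1}$, and then integrating by parts in $X_{2}$, we obtain
\begin{equation}\label{zero}
0 = D'(0) = \Ex[\ph''(M) L'(x_{*} + X_{2})] = \Ex[X_{2} \ph'(M)].
\end{equation}

Write $\xi := X_{2}$, $q := -x_{*}$, and $k := k_{1} + k_{2}$. Then $k_{2} = k \bP(q)$, and
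\[
M = k \left\{ (\xi - q)_{+} - \Ex[(\xi - q)_{+}] - \bP(q) \xi \right\}, \qquad L'(\xi - q) = k \left\{ \mathbf{1}_{\{\xi \geq q\}} - \bP(q) \right\}.
\]
Here $k > 0$ and $q \in \R$ are arbitrary, and \eqref{zero} says that $\Ex[\ph''(M) \mid \xi > q] = \Ex[\ph''(M)]$.

First take $k = sq$ with $s > 0$ fixed, and let $q \to \infty$. All absolute moments of $M$ tend to $0$, while the conditional law of $M/s$ given $\xi > q$ tends to the standard exponential law with bounded moments. Thus
\[
\int_{0}^{\infty} \ph''(sz) e^{-z}\, dz = \ph''(0) \quad \text{for all } s > 0.
\]
By the uniqueness of the Laplace transform, $\ph''$ is constant on $[0, \infty)$. Quadratic polynomials satisfy the identities in \eqref{zero}. After subtracting one, we may assume that $\ph' = 0$ on $[0, \infty)$.

Next take $k = s/\bP(q)$ and let $q \to \infty$. Then $M \to -s\xi$ pointwise, and $M \geq -s(\xi + 1)$ for large $q$. Dominated convergence in \eqref{zero} gives $\Ex[\xi \ph'(-s\xi)] = 0$, that is,
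\[
\int_{0}^{\infty} z \ph'(-z) e^{-z^{2}/(2s^{2})}\, dz = 0 \quad \text{for all } s > 0.
\]
This is a Laplace transform in $z^{2}$, so $\ph' = 0$ on $(-\infty, 0]$ as well.
\end{proof}

\subsection{The exponent}
\begin{proof}[Proof of Theorem~\ref{thm:sharp} (3)]
By reflection, assume $k_{1} > k_{2}$. We have $A_{1}'(x) = k_{1} - (k_{1} + k_{2}) \bP(x)$. For large $N$, put
\[
\lambda := A_{1}'(N) \in (k_{2}, k_{1}), \qquad \ep := k_{1} - \lambda = (k_{1} + k_{2}) \bP(N).
\]
Since $A_{1}' > -\lambda$, we have $S_{1}(x) = \min(x, N)$. Let $c_{0}$ be the optimal initial correction, and put $X := c_{0} + X_{1}$ and $\theta := \ep \Pr(X > N)$. Below, $d_{1}$, $d_{2}$, and $d_{3}$ are positive constants independent of $N$.

The optimality condition is $\Ex[\min(A_{1}'(X), \lambda)] = 0$. Therefore
\[
(P_{2} L)'(c_{0}) = \Ex[A_{1}'(X)] = \Ex[(A_{1}'(X) - \lambda)_{+}] \in (0, \ep],
\]
so that $c_{0} > C$ and $c_{0} \to C$ as $N \to \infty$. Given $X > N$, the variable $N(X - N)$ is then asymptotically standard exponential, with bounded moments. Also $\bP(N + 1/N) \leq e^{-1} \bP(N)$, so $A_{1}'(X) - \lambda \geq (1 - e^{-1}) \ep$ when $X > N + 1/N$. It follows that $(P_{2} L)'(c_{0}) \geq d_{1} \theta$ for large $N$. Since $(P_{2} L)''$ is bounded, $c_{0} - C \geq d_{2} \theta$.

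The function $c \mapsto \Ex[(L(Z + c) - K)_{+}^{\beta}]$ is convex, and its derivative at $C$ is positive by Lemma~\ref{lem:sign}. Hence $T^{*} := L(Z + c_{0})$ satisfies
\[
\Ex[(T^{*} - K)_{+}^{\beta}] \geq \Ex[(L(Z + C) - K)_{+}^{\beta}] + d_{3} \theta.
\]
On the other hand, $L' \leq k_{1}$ gives
\[
T_{g} = \lambda (X - N)_{+} + L(\min(X, N) + X_{2}) \geq T^{*} - \ep (X - N)_{+}.
\]
By convexity and the bound $T^{*} \leq k_{1} (|X| + |X_{2}|)$,
\[
\Ex[(T^{*} - K)_{+}^{\beta}] - \Ex[(T_{g} - K)_{+}^{\beta}] \leq \beta \ep \Ex[(T^{*})^{\beta - 1} (X - N)_{+}] = O(N^{\beta - 2} \theta).
\]
As $\beta < 2$, this is smaller than $d_{3} \theta$ for large $N$.
\end{proof}

Since $\Ex[T_{g}] \leq \Ex[L(Z + C)]$, the same example also violates the centered inequality with exponent $\beta$, at the threshold $K - \Ex[L(Z + C)]$.

\section{Inequalities for Gaussian integrals of convex functions}\label{S7}
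We now prove the lemmas used in Sections~\ref{S4} and \ref{S5}. We need the standard identity
\begin{equation}\label{cov}
\Cov\bigl(F(x + \sqrt{\tau}\, \xi), G(x + \sqrt{\tau}\, \xi)\bigr) = \int_{0}^{\tau} P_{s}\bigl[(P_{\tau - s} F)' (P_{\tau - s} G)'\bigr](x)\, ds
\end{equation}
for measurable $F$ and $G$ of exponential growth. It is the It\^{o} isometry for the martingales $P_{\tau - s} F(x + W_{s})$ and $P_{\tau - s} G(x + W_{s})$.

\subsection{Inequalities used for the variance}\label{S7.1}
\begin{proof}[Proof of Lemma~\ref{lem:valley}]
If $z_{0}$ is infinite, then $\Delta'$ has one sign and mean zero, so $\Delta$ is constant and everything is clear. Assume that $z_{0}$ is finite and that $\Delta$ is not constant.

(1) Since $\Ex[\Delta'(X)] = 0$,
\[
(P_{t} \Delta)'(x) = e^{-x^{2}/(2t)} \Ex\left[ \Delta'(X) \left( e^{xX/t} - e^{x z_{0}/t} \right) \right].
\]
The integrand is nonnegative for $x > 0$ and nonpositive for $x < 0$.

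(2) We may assume $\Ex[\Delta(X)] = 0$. Also $\Ex[X \Delta(X)] = t \Ex[\Delta'(X)] = 0$, so $\Delta(X)$ is orthogonal to all affine functions of $X$. The set $\{\Delta < 0\}$ is a nonempty open interval other than $\R$. If it had only one finite endpoint $z_{1}$, then $(X - z_{1}) \Delta(X)$ would have one sign and a nonzero mean. So it is a bounded interval $(z_{1}, z_{2})$. Let $\chi$ be the affine function that agrees with $F$ at $z_{1}$ and $z_{2}$. Then $(F - \chi) \Delta \geq 0$ everywhere, and $\Ex[F(X) \Delta(X)] = \Ex[(F - \chi)(X) \Delta(X)] \geq 0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Reflexivity is clear. If $G(\cdot + c) - F$ is minimal at $x$ and $G^{*}(\cdot + c^{*}) - G$ is minimal at $x + c$, then $G^{*}(\cdot + c + c^{*}) - F$ is minimal at $x$. This is transitivity. If $c$ attains the minimum in $Q_{h} G(x)$, then $Q_{h} G \leq h(c) + G(\cdot + c)$, with equality at $x$. So $Q_{h} G \preceq G$. Now let $F \preceq G$.

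(1) Fix $x$, and take $d$ with $Q_{h} F(x) = h(d) + F(x + d)$. Choose $c$ and $b$ such that $F \leq G(\cdot + c) + b$, with equality at $x + d$. Then $Q_{h} F \leq Q_{h} G(\cdot + c) + b$ everywhere. Equality holds at $x$, because
\[
Q_{h} G(x + c) + b \leq h(d) + G(x + d + c) + b = Q_{h} F(x).
\]

(2) By definition, $F$ is the pointwise minimum of a family of functions $G(\cdot + c) + b$. Comparing the slopes at $\pm\infty$ of $F$ and of one member gives $J(F) \subset J(G)$. Moreover, $G(x' + \cdot) - F(x + \cdot)$ is the pointwise maximum of the functions
\[
G(x' + \cdot) - G(x + c + \cdot) - b.
\]
Each of these is monotone, because $G$ is convex. So all sublevel sets of the maximum are intervals. A continuous function with this property is monotone, or is first nonincreasing and then nondecreasing. Hence the maximum is a valley.

(3) Fix $x$. By (2) and Lemma~\ref{lem:op}~(1), there is $c$ with $(P_{t} G)'(x + c) = (P_{t} F)'(x)$. Lemma~\ref{lem:valley}~(1), applied to $\Delta = G(x + c + \cdot) - F(x + \cdot)$, shows that $P_{t} G(\cdot + c) - P_{t} F$ is minimal at $x$.
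\end{proof}

Lemma~\ref{lem:cvx} rests on the following form of the preservation of convexity.

\begin{lem}\label{lem:pres}
Let $F \in \cC$ and $t > 0$, and let $x(p)$ be the inverse function of $(P_{t} F)'$. Let $v$ be convex on an open interval containing the range of $F'$, and suppose that $v \circ F'$ has exponential growth. Then $p \mapsto P_{t}(v \circ F')(x(p))$ is convex on $J(F)$.
\end{lem}

\begin{proof}
Let $p = \lambda p_{1} + (1 - \lambda) p_{2}$ with $p_{1} < p_{2}$ and $0 < \lambda < 1$. Put $\nu := \mathcal{N}(x(p), t)$, and let $1 + D$ be the density of $\lambda \mathcal{N}(x(p_{1}), t) + (1 - \lambda) \mathcal{N}(x(p_{2}), t)$ with respect to $\nu$. Then
\[
\int D\, d\nu = 0, \qquad \int F' D\, d\nu = 0.
\]
Since $x(p_{1}) < x(p) < x(p_{2})$, the function $1 + D$ is a positive combination of a decreasing and an increasing exponential. So $\{D \leq 0\}$ is a compact interval $[z_{1}, z_{2}]$. Let $\chi$ be the affine function that agrees with $v$ at $F'(z_{1})$ and $F'(z_{2})$; if these points coincide, take a supporting line there. As $F'$ is nondecreasing, $(v - \chi)(F') D \geq 0$ everywhere. Hence $\int v(F') D\, d\nu \geq 0$, which is the assertion.
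\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cvx}]
We use backward induction from $v_{n} = 0$. Put $\tau := \sigma_{j}^{2}$, and let $x(p)$ be the inverse function of $A_{j-1}'$. By \eqref{recv} and \eqref{cov},
\[
v_{j-1}(p) = \int_{0}^{\tau} P_{s}\bigl[ (P_{\tau - s} B_{j}')^{2} \bigr](x(p))\, ds + P_{\tau}(v_{j} \circ B_{j}')(x(p)).
\]
The last term is convex by Lemma~\ref{lem:pres} with $F = B_{j}$ and $t = \tau$. The integrand is convex by the same lemma with $F = P_{\tau - s} B_{j}$, $t = s$, and $v(p) = p^{2}$; here $x(p)$ does not depend on $s$, since $P_{s} F = A_{j-1}$.
\end{proof}

\subsection{Inequalities used for the third-order comparison}\label{S7.2}
Two more lemmas prepare the proof of Lemma~\ref{lem:H}.

\begin{lem}\label{lem:ker}
Let $F$ be convex and $G$ nondecreasing, both of exponential growth. Then
\[
\Cov\bigl(F(x + \sqrt{\tau}\, \xi), G(x + \sqrt{\tau}\, \xi)\bigr) = \int_{\R} I_{F}(x, z) f_{\tau}(z - x)\, dG(z),
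\]
where
\[
I_{F}(x, z) := \int_{0}^{\tau} (P_{\tau - s^{2}/\tau} F') \left( \left( 1 - \frac{s}{\tau} \right) x + \frac{s}{\tau} z \right) ds
\]
is nondecreasing in $x$ and in $z$.
\end{lem}

\begin{proof}
In \eqref{cov}, insert $(P_{\tau - s} G)'(\zeta) = \int f_{\tau - s}(z - \zeta)\, dG(z)$, and use
\[
f_{s}(\zeta - x) f_{\tau - s}(z - \zeta) = f_{\tau}(z - x)\, f_{s(\tau - s)/\tau} \left( \zeta - \left( 1 - \frac{s}{\tau} \right) x - \frac{s}{\tau} z \right).
\]
The growth conditions justify Fubini's theorem. Since $(\tau - s) + s(\tau - s)/\tau = \tau - s^{2}/\tau$, integration in $\zeta$ gives the formula. The monotonicity of $I_{F}$ follows from that of $F'$.
\end{proof}

\begin{lem}\label{lem:ehr}
Let $M$ be a nonconstant convex function of exponential growth, and let $\psi$ be smooth, nondecreasing, convex, and Lipschitz. Then
\[
\Cov\bigl(\psi(M(\xi)), M(\xi)\bigr) \geq \Ex[\psi'(M(\xi))]\, \Va[M(\xi)].
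\]
\end{lem}

\begin{proof}
Ehrhard's inequality~\cite{Eh}, in dimension one, states that
\[
\Phi^{-1}\bigl(\Pr(\xi \in \lambda E_{1} + (1 - \lambda) E_{2})\bigr) \geq \lambda \Phi^{-1}\bigl(\Pr(\xi \in E_{1})\bigr) + (1 - \lambda) \Phi^{-1}\bigl(\Pr(\xi \in E_{2})\bigr)
\]
for nondegenerate intervals $E_{1}$, $E_{2}$ and $0 < \lambda < 1$. Applied to the sublevel sets of $M$, it shows that $s \mapsto \Phi^{-1}(\Pr(M(\xi) \leq s))$ is concave on $(\inf M, \infty)$. Its generalized inverse
\[
N(z) := \inf \{ s \mid \Pr(M(\xi) \leq s) \geq \Phi(z) \}
\]
is therefore convex and nondecreasing, and $N(\xi)$ has the law of $M(\xi)$. Since $\Pr(|\xi| > z + 1) \leq \bP(z)$ for large $z$, the function $N$ has exponential growth.

It suffices to prove the inequality for $N$. Apply Lemma~\ref{lem:ker} with $x = 0$, $\tau = 1$, and $F = N$, first to $G = \psi \circ N$ and then to $G = N$. With $\omega(z) := N'(z) I_{N}(0, z)$, we get
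\[
\Cov\bigl(\psi(N(\xi)), N(\xi)\bigr) = \Ex[\psi'(N(\xi))\, \omega(\xi)], \qquad \Va[N(\xi)] = \Ex[\omega(\xi)].
\]
Both factors of $\omega$ are nonnegative and nondecreasing. So $\omega$ and $\psi' \circ N$ are nondecreasing, and Chebyshev's association inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
The function $U(\tau, b, x) := P_{\tau}[\ph(b + \ell)](x)$ is smooth for $\tau > 0$, and
\[
U(\tau, b, x) = H\bigl(\tau, b + w(\tau, x), w_{x}(\tau, x)\bigr).
\]
Since $w_{xx} > 0$, this change of variables is a diffeomorphism, and $H$ is smooth. Using $2 w_{\tau} = w_{xx}$, the chain rule gives
\begin{gather*}
U_{b} = H_{m}, \qquad U_{x} = p H_{m} + \kappa H_{p}, \qquad 2 U_{\tau} = 2 H_{\tau} + w_{xx} H_{m} + w_{xxx} H_{p}, \\
U_{xx} = p^{2} H_{mm} + 2 p \kappa H_{mp} + \kappa^{2} H_{pp} + w_{xx} H_{m} + w_{xxx} H_{p}.
\end{gather*}
Thus \eqref{pde} follows from $2 U_{\tau} = U_{xx}$. Also $H_{p} = (U_{x} - w_{x} U_{b})/w_{xx}$, which is \eqref{rho}.

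Next we prove \eqref{H1}. Since $\ph'$ is nondecreasing and convex, $F := \ph'(b + \ell)$ is convex. By Lemma~\ref{lem:ker} with $G = \ell'$, the quantity \eqref{rho} equals
\[
\int I_{F}(x, z)\, \nu_{x}(dz), \qquad \nu_{x}(dz) := \frac{f_{\tau}(z - x)\, d\ell'(z)}{w_{xx}(\tau, x)}.
\]
Each $\nu_{x}$ is a probability measure. For $x < x'$, the density $d\nu_{x'}/d\nu_{x}$ is increasing, so $\nu_{x'}$ is stochastically larger than $\nu_{x}$. As $I_{F}$ is nondecreasing in both variables, \eqref{rho} is nondecreasing in $x$. Its derivative in $x$ is $p H_{mp} + \kappa H_{pp}$, and \eqref{H1} follows.

Finally we prove \eqref{H2}. By \eqref{pde}, it is equivalent to $2 H_{\tau} \geq p^{2} H_{mm}$. Write $M := M_{\tau, p}$. For $\tau' > \tau$, put $\theta := \sqrt{\tau'/\tau}$ and $\Delta := M_{\tau', p} - \theta M$. Then
\[
\Delta'(z) = \sqrt{\tau'} \left\{ \ell'\bigl(x(\tau', p) + \sqrt{\tau'}\, z\bigr) - \ell'\bigl(x(\tau, p) + \sqrt{\tau}\, z\bigr) \right\}.
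\]
The first argument of $\ell'$ overtakes the second exactly once, so $\Delta$ is a valley. Moreover, $\Ex[\Delta(\xi)] = 0$ and $\Ex[\Delta'(\xi)] = \sqrt{\tau'} (p - p) = 0$. The function $\ph'(m + \theta M)$ is convex. By the convexity of $\ph$ and Lemma~\ref{lem:valley}~(2),
\[
H(\tau', m, p) \geq \Ex[\ph(m + \theta M(\xi))] + \Ex[\ph'(m + \theta M(\xi)) \Delta(\xi)] \geq \Ex[\ph(m + \theta M(\xi))].
\]
The two ends agree at $\tau' = \tau$. Comparing their right derivatives there and using Lemma~\ref{lem:ehr} with $\psi = \ph'(m + \cdot)$, we find
\[
2 \tau H_{\tau} \geq \Ex[\ph'(m + M(\xi)) M(\xi)] \geq H_{mm} \Va[M(\xi)].
\]
Here $H_{mm} \geq 0$, and $\Va[M(\xi)] \geq \Ex[\xi M(\xi)]^{2} = \Ex[M'(\xi)]^{2} = \tau p^{2}$. This proves \eqref{H2}.
\end{proof}

\section{Calculation of the expected value and the variance of the total loss}\label{S8}
It remains to verify the lemmas of Section~\ref{S3}. The arguments are standard and use nothing from Sections~\ref{S4}--\ref{S7}.

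\subsection{Expected value of the total loss}
\begin{proof}[Proof of Lemma~\ref{lem:op}]
(1) The growth condition allows differentiation under the integral sign, and $(P_{t} F)''(x) = \int f_{t}(z - x)\, dF'(z) > 0$. By monotone convergence, $P_{t} F'$ and $F'$ have the same limits at $\pm\infty$.

(2) Let $F \in \cC$. The function $P_{t} F \geq F$ is convex and has exponential growth. The minimum in $Q_{h} F$ is attained, by lower semicontinuity and the growth of $h$ at infinity. The function $Q_{h} F$ is convex, and $0 \leq Q_{h} F \leq F$. It tends to $\infty$ at $\pm\infty$, because $|c| \geq |x|/2$ or $|x + c| \geq |x|/2$. In the same way, $h \bx h^{*}$ is a market. The identity for $Q_{h \bx h^{*}}$ follows by exchanging two minima.

(3) The minimizer is unique by strict convexity, and $-F'(S(x))$ is a subgradient of $h$ at $c(x)$. Subgradients are monotone and $F'$ is strictly increasing. Hence $(S(x) - S(x'))(c(x) - c(x')) \leq 0$, that is,
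\[
(S(x) - S(x'))^{2} \leq (S(x) - S(x'))(x - x').
\]
So $S$ is nondecreasing and $1$-Lipschitz. The convex function $Q_{h} F$ is touched from above at $x$ by the smooth function $h(c(x)) + F(\cdot + c(x))$. It is therefore differentiable at $x$, with derivative $F'(S(x))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
For any strategy, put
\[
e_{j} := \Ex\left[ g_{1}(c_{1}) + \cdots + g_{j}(c_{j}) + A_{j}(x_{j}) \right] \in [0, \infty].
\]
We have $g_{j}(c_{j}) + A_{j}(x_{j}) \geq B_{j}(x_{j-1} + X_{j})$, and the conditional expectation of the right-hand side given $\cF_{j-1}$ is $A_{j-1}(x_{j-1})$. Hence $e_{n} \geq \cdots \geq e_{0} \geq \min A_{0}$. Equality holds throughout exactly when $c_{0}$ minimizes $A_{0}$ and each $c_{j}$ almost surely attains the minimum in $B_{j}(x_{j-1} + X_{j})$. This determines $c_{0}, \ldots, c_{n-1}$. For $c_{n}$ we may take the smallest minimizer, which is measurable. Substituting $g_{j}(c_{j}) = B_{j}(x_{j-1} + X_{j}) - A_{j}(x_{j})$ into \eqref{total} gives \eqref{T}.

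The right-hand side of \eqref{T} is continuous and has exponential growth, because the $S_{j}$ are Lipschitz. It is a value of \eqref{total}, so it is at least $\min L$. Choose the values of $X_{1}, \ldots, X_{n}$ successively so that $x_{j-1} + X_{j}$ minimizes $A_{j}$. Then $c_{j} = 0$ is optimal for every $j \geq 1$, and the value $\min L$ is attained.

By \eqref{env}, $\Ex[A_{j}'(x_{j})] = \Ex[B_{j}'(x_{j-1} + X_{j})] = \Ex[A_{j-1}'(x_{j-1})]$ for $1 \leq j < n$. So all these numbers equal $A_{0}'(x_{0}) = 0$. The summands in \eqref{T} are martingale differences, and Gaussian integration by parts gives
\[
\Cov(T_{g}, X_{j}) = \Ex[X_{j} B_{j}(x_{j-1} + X_{j})] = \sigma_{j}^{2} \Ex[A_{j-1}'(x_{j-1})] = 0 \qquad (1 \leq j \leq n). \qedhere
\]
\end{proof}

\subsection{Variance of the total loss}
\begin{proof}[Proof of Lemma~\ref{lem:rec}]
We have $\Ex[u(X_{j})] = A_{j-1}(x)$ and $\Ex[u'(X_{j})] = A_{j-1}'(x) = p$. This settles the case $j = n$. For $j < n$, the next state $x_{j} = S_{j}(x + X_{j})$ satisfies $A_{j}'(x_{j}) = u'(X_{j})$ by \eqref{env}, which gives \eqref{recR}. The maps $S_{i}$ are Lipschitz, and the $A_{i}$ and $B_{i}$ have exponential growth; hence so does $v_{j} \circ u'$. Given $X_{j}$, the last term of \eqref{recR} has mean zero and variance $v_{j}(u'(X_{j}))$. This gives \eqref{recv}.
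\end{proof}

\end{document}
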